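# A two-point proof of non-asymptotic confidence intervals for importance sampling quantile estimators

Claude

*Autonomous unpublished manuscript*

**Résumé.** Ketema, Sueur, Bousquet, Iooss, Gamboa et Costantino construisent un intervalle de confiance pour un quantile à partir de bornes croissantes qui encadrent la fonction de répartition, en chaque point fixé, avec probabilité au moins $1-\varepsilon$. Ils élargissent ces bornes d'une marge $a\in(0,1]$ et annoncent le niveau $1-\lfloor 1/a-1\rfloor\varepsilon$. Nous obtenons en quelques lignes le niveau $1-2\varepsilon$ pour tout $a\ge0$, et $1-\varepsilon$ si le quantile n'est pas un atome. Notre théorème implique leur inégalité pour $a\le1/3$, ainsi que dans tous les autres cas où elle découle de leurs hypothèses. Des contre-exemples règlent les cas restants.

**Mots-clés.** Quantile, échantillonnage préférentiel, bande de confiance ponctuelle, inversion de tests.

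**Abstract.** Ketema, Sueur, Bousquet, Iooss, Gamboa and Costantino build a confidence interval for a quantile from non-decreasing bounds that enclose the distribution function, at each fixed point, with probability at least $1-\varepsilon$. They widen the bounds by a margin $a\in(0,1]$ and state the level $1-\lfloor 1/a-1\rfloor\varepsilon$. We obtain in a few lines the level $1-2\varepsilon$ for every $a\ge0$, and $1-\varepsilon$ if the quantile is not an atom. Our theorem implies their inequality for $a\le1/3$, and in every other case where it follows from their assumptions. Counterexamples settle the remaining cases.

**Keywords.** Quantile, importance sampling, pointwise confidence band, test inversion.

## 1 Introduction

Safety studies often summarize the output $Y\sim\mu$ of a computer code by a quantile

$$q_\alpha:=\inf\{t\in\mathbb R\mid F(t)\ge\alpha\},\qquad \alpha\in(0,1),$$

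where $F$ is the cumulative distribution function (cdf) of $\mu$. When runs are expensive, one may have to reweight a sample drawn from another law $\mu_0$, and one needs error bounds that hold at the available sample size.

Ketema et al. [6] derive such bounds from pointwise confidence intervals for $F$. Their proof is inspired by [3] and is the only proof of their theorem that we know. It widens the intervals, makes them simultaneous in $t$ by a union bound whose size grows as the margin shrinks, and inverts the resulting band.

We show that the simultaneous band can be dispensed with. It suffices to look at $q_\alpha$ and at one point to its left. The proof needs no discretization and no margin, and its constant is optimal. It also shows that the statement in [6] needs a correction for some margins larger than $1/3$.

Section 2 recalls earlier work on ordinary samples. Section 3 describes the importance sampling setting and the statement of [6]. Section 4 contains the theorem and its proof. Section 5 gives the counterexamples and treats all levels $\alpha$ simultaneously.

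## 2 Confidence intervals for the standard quantile estimator

Let $\widehat F$ be the empirical cdf of $N$ independent observations from $\mu$. One route to a confidence interval starts from the Dvoretzky–Kiefer–Wolfowitz inequality [7],

$$\mathbb P\Big(\sup_t|\widehat F(t)-F(t)|>\delta\Big)\le2e^{-2N\delta^2},\qquad\delta>0, \tag{1}$$

and inverts the band $\widehat F\pm\delta$. A general form of this inversion is Theorem 1 of Chernozhukov et al. [2]. This is the route that [6] extends.

For a single $\alpha$ there is an older route, which examines the sample only at the true quantile. That point is unknown but deterministic, so pointwise probability bounds apply to it. This idea underlies the order-statistic intervals of Thompson [10] and their validation for discontinuous laws by Scheffé and Tukey [9]. Woodruff [11] and Francisco and Fuller [4] developed the inversion of pointwise intervals in survey sampling. Pournaderi [8] recently used a reduction to a fixed population quantile for weighted conformal prediction.

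Our proof uses this classical idea. The contribution is to carry it out under the abstract assumptions of [6], for an arbitrary law, and to find the exact constant. The proof invokes none of the results above.

## 3 Importance sampling and pointwise bands

Let $Y_1,\dots,Y_N$ be independent with law $\mu_0$, where $\mu\ll\mu_0$, and put $L=d\mu/d\mu_0$. The self-normalized estimators of the cdf and of the quantiles (see [5, 6]) are

$$\widehat F_{\rm is}(t):=\frac{\sum_iL(Y_i)\mathbf 1_{Y_i\le t}}{\sum_iL(Y_i)},\qquad \widehat q^{\,\rm is}_\beta:=\inf\{t\in\mathbb R\mid\widehat F_{\rm is}(t)\ge\beta\}\quad(\beta\in\mathbb R),$$

with the conventions $0/0=0$ and $\inf\emptyset=+\infty$.

We fix $N$ and omit it from the notation. A *pointwise band with error $\varepsilon$* is a pair of non-decreasing random functions $t\mapsto\lambda_t^\pm$ such that, for every $t\in\mathbb R$,

$$\mathbb P(C_t)\ge1-\varepsilon,\qquad\text{where }C_t:=\{\lambda_t^-\le F(t)\le\lambda_t^+\}. \tag{2}$$

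For a margin $a\ge0$, define

$$q_\alpha^-:=\inf\{t\mid\lambda_t^++a\ge\alpha\},\qquad q_\alpha^+:=\inf\{t\mid\lambda_t^--a\ge\alpha\}.$$

By monotonicity these infima can be taken over rational $t$, so they are random variables with values in $[-\infty,+\infty]$.

The theorem of [6] asserts that, for $0<a\le1$,

$$\mathbb P(q_\alpha^-\le q_\alpha\le q_\alpha^+)\ge1-m\varepsilon,\qquad m:=\lfloor1/a-1\rfloor. \tag{3}$$

It also assumes that $\lambda^-<\lambda^+$ and that, as $N\to\infty$, the margin decreases to $0$, the error tends to $0$ and $\lambda_t^\pm\to F(t)$ almost surely. We will not need these further assumptions.

## 4 Non-asymptotic confidence intervals by pointwise inversion

Fix $\alpha\in(0,1)$. Write $q=q_\alpha$ and $q^\pm=q^\pm_\alpha$, and let $F(q-)$ be the left limit of $F$ at $q$.

**Theorem.** *Let $\mu$ be any law on $\mathbb R$, let $\lambda^\pm$ be a pointwise band with error $\varepsilon$, and let $a\ge0$.*

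*(i) We have $\mathbb P(q^-\le q\le q^+)\ge1-2\varepsilon$.*

*(ii) If $F(q)<\alpha+a$ or $F(q-)\ge\alpha-a$, then $\mathbb P(q^-\le q\le q^+)\ge1-\varepsilon$. This applies in particular when $\mu(\{q\})\le2a$.*

*Proof.* (i) Let $t<q$, so that $F(t)<\alpha\le F(q)$. On $C_q$ we have $\lambda_q^+\ge\alpha$, hence $q^-\le q$. On $C_t$ we have $\lambda_t^-<\alpha$, hence $t\le q^+$ because $\lambda^-$ is non-decreasing. Therefore

$$\mathbb P(q^-\le q\ \text{ and }\ t\le q^+)\ge\mathbb P(C_q\cap C_t)\ge1-2\varepsilon.$$

As $t\uparrow q$, the events on the left decrease to $\{q^-\le q\le q^+\}$, which proves (i).

(ii) If $F(q)<\alpha+a$, then on $C_q$ we also have $\lambda_q^--a<\alpha$, hence $q\le q^+$. So $C_q$ alone suffices.

Suppose instead that $F(q-)\ge\alpha-a$. For $t<q$, the event $C_t$ implies $t\le q^+$ and $\lambda_q^+\ge\lambda_t^+\ge F(t)$. Letting $t\uparrow q$ as before gives

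$$\mathbb P\big(q\le q^+\ \text{ and }\ \lambda_q^+\ge F(q-)\big)\ge1-\varepsilon.$$

On this event $\lambda_q^++a\ge\alpha$, hence $q^-\le q$.

Finally, if both conditions fail, then $\mu(\{q\})=F(q)-F(q-)>2a$. ∎

**The inequality of [6].** Set $\kappa=1$ if the condition in (ii) holds, and $\kappa=2$ otherwise. The theorem gives the level $1-\kappa\varepsilon$, so it implies (3) whenever $m\ge\kappa$. Section 5 shows that (3) fails for some band whenever $m<\kappa$. This settles every case:

| Margin | $m$ | Status of (3) |
|---|---|---|
| $0<a\le1/3$ | $\ge2$ | True for all $\mu$ and $\alpha$, by (i) |
| $1/3<a\le1/2$ | $1$ | True if $\kappa=1$ (for instance if $q$ is not an atom, or $a=1/2$), by (ii); false for some band if $\kappa=2$ |
| $1/2<a\le1$ | $0$ | False for some band |

Since the margins in [6] tend to $0$, part (i) alone covers all but finitely many $N$. For $a\le1/4$ its bound is strictly better than (3). The margin can also be dropped: $a=0$ gives an interval contained in all the others, with level at least $1-2\varepsilon$.

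**The endpoints.** It is also stated in [6] that $q^\pm\in\{Y_1,\dots,Y_N,\pm\infty\}$. This uses a property left implicit there, namely that $\lambda^\pm$ are locally constant outside the sample. It holds for any band that is a function of $\widehat F_{\rm is}(t)$. The claim then follows because a function cannot be constant near the finite infimum of one of its superlevel sets.

**An explicit interval.** Suppose that, for some $\eta>0$ and every $t$,

$$\mathbb P\Big(|\widehat F_{\rm is}(t)-F(t)|\le\eta\sqrt{F(t)}\Big)\ge1-\varepsilon.$$

This is the form of the bound that [6] takes from Chatterjee and Diaconis [1]. Solving for $F(t)$ gives the pointwise band

$$\lambda_t^\pm=\Big(\sqrt{\widehat F_{\rm is}(t)+\eta^2/4}\pm\eta/2\Big)^2.$$

Here $\lambda_t^\pm\ge\alpha$ if and only if $\widehat F_{\rm is}(t)\ge\alpha\mp\eta\sqrt\alpha$. The theorem with $a=0$ therefore gives

$$\mathbb P\Big(\widehat q^{\,\rm is}_{\alpha-\eta\sqrt\alpha}\le q_\alpha\le\widehat q^{\,\rm is}_{\alpha+\eta\sqrt\alpha}\Big)\ge1-2\varepsilon,$$

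with $1-\varepsilon$ in place of $1-2\varepsilon$ if $q_\alpha$ is not an atom.

## 5 Limitations

The theorem does not improve the pointwise band, so a poor band still gives a poor interval. For general bands, the constant $\kappa$ cannot be lowered.

**Proposition.** *Fix $\mu$, $\alpha$, $N$, $a\in[0,1]$ and $\varepsilon\in(0,1/4]$. There exist a law $\mu_0$ dominating $\mu$ and a pointwise band with error $\varepsilon$, satisfying $\lambda^-<\lambda^+$, such that $\mathbb P(q^-\le q\le q^+)=1-\kappa\varepsilon$.*

*Proof.* Take $\mu_0=\frac12\mu+\frac12\mathcal N(0,1)$. Its atomless part has mass at least $1/2$, so there are disjoint events $A$ and $B$, determined by $Y_1$, each of probability $\varepsilon$. Our bands are constant in $t$. They equal $[0,1]$ unless specified otherwise, and in that case $q^-=-\infty$ and $q^+=+\infty$.

If $\kappa=1$, use $[-2,-1]$ on $A$. Then (2) holds, and $q^-=+\infty$ on $A$.

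If $\kappa=2$, use $[F(q),2]$ on $A$ and $[-1,F(q-)]$ on $B$. At $t<q$ the band can fail only on $A$, and at $t\ge q$ only on $B$, so (2) holds. On $A$ we have $q^+=-\infty$, since $F(q)-a\ge\alpha$. On $B$ we have $q^-=+\infty$, since $F(q-)+a<\alpha$. ∎

The asymptotic assumptions of [6] do not exclude these examples, because one may use the band $F\pm1/n$ at every other sample size $n$.

Ordinary bands can also violate (3) when $a>1/2$. Take $\mu=\mu_0$ uniform on $[0,1]$ and $\lambda^\pm=\widehat F\pm N^{-1/4}$, which is a pointwise band by (1). Let $N=10^4$, $a=0.6$ and $\alpha=0.9$. With positive probability all observations exceed $q=0.9$, and then $q^->q$. Yet (3) asserts coverage with probability one.

**All levels at once.** Our theorem, like that of [6], concerns one fixed $\alpha$. The last section of [6] remarks that (3) also holds simultaneously in $\alpha$. A corrected form of that remark follows from our theorem, and only here is a grid needed. We assume $\lambda^+\ge0$ and $\lambda^-\le1$. The explicit band above satisfies this, and any band can be truncated to satisfy it without affecting (2).

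**Corollary.** *Consider a pointwise band with error $\varepsilon$ such that $\lambda^+\ge0$ and $\lambda^-\le1$. Let $0<a\le1$ and $M:=\lceil1/a\rceil-1$. On an event of probability at least $1-2M\varepsilon$, we have $q_\alpha^-\le q_\alpha\le q_\alpha^+$ for all $\alpha\in(0,1)$. If $F$ is continuous, $2M$ can be replaced by $M$.*

*Proof.* For $\beta\in\mathbb R$, let $r^\mp(\beta):=\inf\{t\mid\lambda_t^\pm\ge\beta\}$. These functions are non-decreasing, and $q_\alpha^\mp=r^\mp(\alpha\mp a)$. Apply the theorem with margin $0$ to each of the $M$ multiples $\beta$ of $a$ in $(0,1)$. With the stated probability, $r^-(\beta)\le q_\beta\le r^+(\beta)$ for all of them. We work on this event.

If $\alpha\le a$, then $q_\alpha^-=-\infty$. Otherwise $(\alpha-a,\alpha]$ contains such a $\beta$, and $q_\alpha^-\le r^-(\beta)\le q_\beta\le q_\alpha$.

If $\alpha+a>1$, then $q_\alpha^+=+\infty$. Otherwise $[\alpha,\alpha+a)$ contains such a $\beta$, and $q_\alpha\le q_\beta\le r^+(\beta)\le q_\alpha^+$. ∎

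For continuous $F$ and integer $1/a$, this is exactly the constant of [6]. Neither of the two constants can be lowered, for any $a\in(0,1)$. To see this, use $Ma<1$ to choose

$$0<u_1<v_1<\dots<u_M<v_M<1\qquad\text{with }v_k-u_k>a.$$

For $\varepsilon\le1/(4M)$, take $2M$ disjoint events $A_k,B_k$ of probability $\varepsilon$, as in the proposition. Modify the band $[0,1]$ as follows.

- On $A_k$, set $\lambda_t^+=u_k$ wherever $F(t)\le v_k$. The band then fails only where $u_k<F(t)\le v_k$.
- On $B_k$, set $\lambda_t^-=v_k$ wherever $F(t)\ge u_k$. The band then fails only where $u_k\le F(t)<v_k$.

For the uniform law, make only the modifications on the $A_k$. The failure sets are disjoint, so (2) holds. On $A_k$, every $\alpha\in(u_k+a,v_k)$ has $q_\alpha^->q_\alpha$. The simultaneous coverage is therefore $1-M\varepsilon$.

For a step cdf whose values are exactly $0$, $1$ and the $u_k,v_k$, make all $2M$ modifications. The failure sets are $\{F=v_k\}$ and $\{F=u_k\}$, which are again disjoint. The same levels are missed on $A_k$. On $B_k$, every $\alpha\in(u_k,v_k-a)$ has $q_\alpha^+<q_\alpha$. The simultaneous coverage is therefore $1-2M\varepsilon$.

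Thus, for general bands, a factor of order $1/a$ is unavoidable when all quantiles must be covered together, while a single quantile costs a factor of at most $2$.
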